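# HOW MUCH OF A CLUSTER SHOULD BE SUBSAMPLED? NEAR-OPTIMAL DESIGNS FOR LINEAR MODELS WITH CORRELATED ERRORS

Claude

*Autonomous unpublished manuscript*

Subsampling methods for cluster and longitudinal data usually draw whole clusters or single responses, and both choices can be arbitrarily inefficient. We study the best use of a budget of $r$ responses in a linear model with $p$ arbitrary covariates and a known error covariance. Suppose that the precision matrix has nonpositive off-diagonal entries, as under autoregressive and compound symmetry models with nonnegative correlation. For even $r>2p$, we give a polynomial-time rule that selects pairs of responses and has risk at most $1+2r/(r-2p)$ times the minimax risk over all adaptive schemes and all estimators. The bound holds in finite samples, whatever the cluster sizes and the strength of correlation. When $r$ exceeds a constant multiple of $p$, constant-factor guarantees also hold for a fixed number of random effects per cluster, and for Matérn errors with fixed non-integer smoothness $\nu$ in $\mathbb R^d$. For Matérn errors without a nugget, the smallest sampling unit that is uniformly efficient on replicated clusters equals the finiteness number of Whitney's extension problem. This number is $2$ for $\nu<1$, $\lfloor\nu\rfloor+2$ on the line, and $3\cdot2^{d-1}$ for $1<\nu<2$.

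*Keywords and phrases:* Cluster subsampling, correlated errors, minimax risk, optimal design, volume sampling, Whitney extension.

## 1. Introduction.

1.1. *The sampling unit in the Beijing air quality data.* Gao, Wang and Shao (2025) estimate regional and seasonal effects on PM2.5 from a subsample of the Beijing multi-site air quality data. Each cluster has six repeated measurements, and neighboring measurements have correlation near $0.95$. To preserve this correlation, they draw entire clusters and optimize the selection probabilities. In their simulations this beats drawing individual observations when the correlation is modeled, and can be slightly worse when it is ignored.

Their comparison raises a question that comes before the choice of probabilities: what should be drawn? Region is constant within a cluster, so six highly correlated responses say little more about it than one does. For a covariate that changes within a cluster, the difference of two neighboring responses can be far more informative than two unrelated responses. Optimizing probabilities for a fixed unit does not show how far the result is from the best use of the same number of responses.

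1.2. *Challenges in analysis.* With independent errors, information is additive over observations. A convex relaxation can then be rounded to a nearly optimal subsample (Allen-Zhu et al., 2021; Nikolov, Singh and Tantipongpipat, 2022). With correlated errors, the value of a response depends on which others are read. For an unrestricted covariance, even approximating the optimum is NP-hard (Proposition 2.2).

Several approaches address parts of this problem. Sacks and Ylvisaker (1966) and Dette, Pepelyshev and Zhigljavsky (2016) construct asymptotically optimal designs for smooth regression functions on an interval. Pázman, Hainy and Müller (2022) use virtual noise to obtain a convex bound against which a design can be assessed. Mentré, Mallet and Baccar (1997) optimize over distributions of within-subject schedules, whose number can grow exponentially with cluster size. In subset selection, the general guarantees of Das and Kempe (2011) depend on small eigenvalues of the correlation matrix. Stronger results cover special covariance patterns or prediction of the field itself (Das and Kempe, 2008; Mahalanabis and Štefankovič, 2012). Recent work on cluster data draws whole subjects (Li, Zhang and Yuan, 2026) or compares the variances of candidate labeling designs (Broska and Howes, 2026).

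For the covariance classes considered here, we know of no earlier constant-factor guarantee that allows arbitrary covariates, cluster sizes and strength of correlation.

1.3. *Our approaches and results.* Section 2 introduces a constant $\kappa_s$, which compares the information in large sets of responses with that in sets of size $s$. We show that it governs two things. If $\kappa_s$ is bounded, a convex program gives the minimax risk up to a constant for every budget $r\ge2sp$, and a subsample attaining that order can be computed. When clusters are replicated, reading at most $s$ responses per cluster is uniformly efficient if and only if $\kappa_s$ is bounded.

Section 3 finds the least such $s$ for standard covariance models. It is two for the usual serial and exchangeable models, and $b+1$ for mixed models with $b$ random effects and independent errors. For Matérn errors of non-integer smoothness without a nugget, information per response is controlled by a Hölder norm. This identifies the sampling unit with a quantity from extension theory. For example, with smoothness $3/2$ in the plane, units of six responses are uniformly efficient and units of five are not.

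Section 4 gives exact efficiencies at a correlation like that in the Beijing data, and Section 5 discusses limitations. Proofs are in the Supplementary Material at the end of the paper.

## 2. Subsampling in small units.

2.1. *Review of generalized least squares on a subsample.* Stack the $N$ responses from all sites and all $n$ clusters as
$$Y=X\beta+\varepsilon,\qquad X\in\mathbb R^{N\times p}.$$
The matrix $X$ is fixed and available, and at most $r$ entries of $Y$ may be read. This is the measurement-constrained setting of Zhang, Ning and Ruppert (2021). Note that $r$ counts responses, not clusters. We assume the following throughout.

(A.1) $E\varepsilon=0$, and $\operatorname{Cov}(\varepsilon)=\Sigma=\operatorname{diag}(\Sigma_1,\ldots,\Sigma_n)$ is known and positive definite.

(A.2) The target is $\theta=L\beta$, where $L$ is a nonzero $q\times p$ matrix whose rows lie in the row space of $X$.

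Cluster sizes are arbitrary, and $n=1$ is allowed. For $W\in\mathbb R^{N\times q}$, put $\|W\|_\Sigma^2=\operatorname{tr}(W^{\mathrm T}\Sigma W)$. The best linear unbiased estimator based on a set $S$ of responses has risk
$$V(S)=\min\{\|W\|_\Sigma^2:\ X^{\mathrm T}W=L^{\mathrm T},\ \text{rows of }W\text{ outside }S\text{ vanish}\},$$
with $\min\emptyset=\infty$. If $X_S$ has full column rank, then
$$V(S)=\operatorname{tr}\{L(X_S^{\mathrm T}\Sigma_{SS}^{-1}X_S)^{-1}L^{\mathrm T}\}.$$
Here $\Sigma_{SS}^{-1}$ always means the inverse of the submatrix. This trace criterion includes A-, c- and L-optimality.

Let $V^*(r)=\min_{|S|\le r}V(S)$. Let $V_s^*(r)$ be the same minimum over sets with at most $s$ responses from each cluster.

**PROPOSITION 2.1.** *Consider all randomized sequential schemes that read at most $r$ responses, and all estimators. Under Gaussian errors,*
$$\inf\,\sup_\beta E\|\hat\theta-\theta\|^2=V^*(r).$$
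*The same holds if the supremum also ranges over all error laws satisfying (A.1). For schemes reading at most $s$ responses per cluster, the value is $V_s^*(r)$.*

2.2. *Near-optimal subsampling.* An *$s$-contrast* is a vector $a$ with $a^{\mathrm T}\Sigma a=1$ and at most $s$ nonzero entries, all in one cluster. Its entries need not sum to zero. Define
$$T_s(W)=\min\Big\{\sum_j\|f_j\|:\ W=\sum_ja_jf_j^{\mathrm T},\ a_j\text{ an }s\text{-contrast},\ f_j\in\mathbb R^q\Big\},$$
$$F_s(t)=\min\big\{\|W\|_\Sigma^2+T_s(W)^2/t:\ X^{\mathrm T}W=L^{\mathrm T}\big\}.\tag{1}$$
The first term in (1) is the risk of a full-data estimator. The second is the price of approximating it with $t$ contrasts, and is an analogue of the norm in Elfving's (1952) theorem.

By the singular value decomposition, $T_s(W)$ is the minimum of $\sum_J\|\Sigma_{JJ}^{1/2}W^{(J)}\|_*$. Here $\|\cdot\|_*$ is the nuclear norm, and $W$ is split into pieces $W^{(J)}$ supported on within-cluster sets $J$ of size at most $s$. Thus (1) is a semidefinite program of polynomial size for fixed $s$.

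Put $k=\lfloor r/s\rfloor$ and suppose that $k>p$. The proposed rule has three steps.

1. Solve (1) with $t=k-p$, obtaining $W=\sum_ja_jf_j^{\mathrm T}$.
2. Select at most $k$ of the contrasts by the deterministic form of volume sampling in Lemma S.1.
3. Read the union $\hat S$ of their supports and use the best linear unbiased estimator.

For the covariance matrix $\Sigma_0$ of one cluster, define the *locality constant*
$$\kappa_s(\Sigma_0)=\max_{S,\Phi}\frac{\operatorname{tr}\{\Phi_S^{\mathrm T}(\Sigma_0)_{SS}^{-1}\Phi_S\}}{|S|}.\tag{2}$$
The set $S$ ranges over nonempty subsets of the cluster. The matrix $\Phi$ has one row per response and any number of columns, and satisfies $\|\Phi^{\mathrm T}a\|\le1$ for every $s$-contrast $a$. Only $\Phi\Phi^{\mathrm T}$ matters, so we may take $\Phi$ square, and the maximum is attained. Taking $\Phi=\Sigma_0^{1/2}$ shows that $\kappa_s\ge1$.

**THEOREM 2.1.** *Suppose that (A.1)–(A.2) hold and $k=\lfloor r/s\rfloor>p$. Let $\kappa=\max_i\kappa_s(\Sigma_i)$. Then $|\hat S|\le r$ and*
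$$\frac{F_s(r)}{1+\kappa}\le V^*(r)\le V(\hat S)\le F_s(k-p)\le\Big(1+\frac{\kappa r}{k-p}\Big)V^*(r).\tag{3}$$
*In particular, if $r\ge2sp$, then $V^*(r)\le3sF_s(r)$ and $V(\hat S)\le(1+3s\kappa)V^*(r)$.*

REMARK 2.1. By polynomial time we mean one semidefinite program of polynomial size and polynomially many further arithmetic operations. If Step 1 returns a feasible solution within a factor $1+\epsilon$ of the optimum, the bound on $V(\hat S)$ is multiplied by $1+\epsilon$. The rule does not need to know $\kappa$.

REMARK 2.2. For $X=(Z,U)$ and $L=(I_q,0)$, the constraint in (1) includes $U^{\mathrm T}W=0$. This is an exact form of the orthogonality sought by a decorrelated score. Step 2 preserves it without any sparsity assumption.

A condition such as $r>sp$ is needed for (1) to describe the risk. Take $p$ clusters of size two with correlation $\rho$ and means $(\beta_i,-\beta_i)$, and let $L=I_p$. If $r<2p$, then $V^*(r)\ge1$, while $F_2(r)\to0$ as $\rho\to1$.

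REMARK 2.3. Suppose that the rule is run with a working covariance $\tilde\Sigma$ satisfying $c\tilde\Sigma\preceq\Sigma\preceq c\chi\tilde\Sigma$. The estimator remains unbiased. Comparing quadratic forms shows that its risk is at most $\chi\{1+\kappa r/(k-p)\}V^*(r)$, where $\kappa$ is now computed from $\tilde\Sigma$.

Some restriction on the covariance is unavoidable.

**PROPOSITION 2.2.** *For unrestricted $\Sigma$, approximating $V^*(r)$ within any constant factor is NP-hard, even if $p=q=1$ and all correlations are nonnegative.*

2.3. *The size of the sampling unit.* When clusters are scarce, $\hat S$ may contain several contrasts from one cluster. To isolate the choice of unit, call a dataset *replicated* if every pair $(X_i,\Sigma_i)$ in it occurs in at least $r$ clusters.

**THEOREM 2.2.** *(i) Under the conditions of Theorem 2.1, every replicated dataset satisfies*
$$V_s^*(r)\le\frac{\kappa r}{k-p}\,V^*(r).$$
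*(ii) For every positive definite $m\times m$ matrix $\Sigma_0$, there are $m\times m$ matrices $X_0$ and $L$ with the following property. Whenever $m!$ divides $r$, the dataset consisting of $r$ copies of $(X_0,\Sigma_0)$ satisfies $V_s^*(r)\ge\kappa_s(\Sigma_0)V^*(r)$.*

Say that units of size $s$ are *uniformly efficient* for a class of covariance matrices if $V_s^*(r)/V^*(r)$ is bounded over all replicated datasets from the class, all targets and all $r\ge2sp$. By Theorem 2.2, this holds exactly when $\kappa_s$ is bounded on the class. We call the least such $s$ the *unit size* of the class.

## 3. Unit sizes of standard covariance models.

3.1. *Serial correlation and random effects.* Let $\mathcal M$ be the class of positive definite matrices whose inverses have nonpositive off-diagonal entries. These are the covariances of totally positive Gaussian vectors (Karlin and Rinott, 1983).

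**THEOREM 3.1.** *(i) If $\Sigma_0\in\mathcal M$, then $\kappa_2(\Sigma_0)=1$. The class $\mathcal M$ has unit size two. It contains all matrices*
$$(\Sigma_0)_{jl}=\tau_0^2+\tau_1^2\rho^{|t_j-t_l|}+\eta_j^2\,1\{j=l\},\tag{4}$$
*where $0\le\rho<1$, $\tau_1>0$ and the real times $t_j$ are distinct.*

*(ii) Let $\Sigma_0=HH^{\mathrm T}+D$, where $H$ has $b\ge1$ columns. If $D$ is positive diagonal, then $\kappa_{b+1}(\Sigma_0)=1$, and this class has unit size $b+1$. If $D\in\mathcal M$, then $\kappa_{2b+2}(\Sigma_0)=1$.*

Model (4) combines a random intercept, serial correlation and measurement error, as in Diggle (1988). It includes the independence, autoregressive and compound symmetry structures of Gao, Wang and Shao (2025) when their correlation parameter is nonnegative.

**COROLLARY 3.1.** *If every $\Sigma_i\in\mathcal M$ and $r>2p$ is even, the rule with $s=2$ satisfies*
$$V(\hat S)\le\Big(1+\frac{2r}{r-2p}\Big)V^*(r).$$
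*On a replicated dataset, $V_2^*(r)\le 2rV^*(r)/(r-2p)$.*

The two factors tend to $3$ and $2$ as $p/r\to0$. Section 4 shows that the second limit cannot be improved.

REMARK 3.1. Under (4), the proof uses only contrasts proportional to $Y_j$ or $Y_j-Y_l$, so (3) holds with $\kappa=1$ for this smaller collection. For a scalar target, the resulting $T_2(W)$ is the least cost of transporting the positive weights onto the negative weights. Moving unit mass from $j$ to $l$ costs $\operatorname{sd}(\varepsilon_j-\varepsilon_l)$, and creating or removing it at $j$ costs $\operatorname{sd}(\varepsilon_j)$.

3.2. *Matérn errors.* Let $K_\nu$ be the correlation function on $\mathbb R^d$ with spectral density proportional to $(1+\|\xi\|^2)^{-\nu-d/2}$. For distinct locations $t_j$, consider
$$(\Sigma_0)_{jl}=K_\nu(t_j-t_l)+\eta_j^2\,1\{j=l\}.\tag{5}$$
Range parameters can be absorbed into the locations. Unequal variances are also covered, since rescaling individual responses does not change $\kappa_s$.

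Write $\nu=\ell+\alpha$, where $\ell$ is an integer and $0<\alpha<1$. Let $\|f\|_\nu$ be the smallest constant bounding all derivatives of $f$ up to order $\ell$ and the $\alpha$-Hölder constants of those of order $\ell$. For values $x=(x_t)$ on a finite set $S\subset\mathbb R^d$, put
$$[x]_S=\inf\{\|f\|_\nu:\ f(t)=x_t\text{ for }t\in S\}.$$
The *finiteness number* $s^*(\nu,d)$ is the least $s$ for which some constant $C$ gives
$$[x]_S\le C\max_{J\subset S,\,|J|\le s}[x]_J\quad\text{for all finite }S\text{ and all }x.\tag{6}$$
It is finite by Fefferman (2005). It equals $2$ for $\nu<1$, $\ell+2$ for $d=1$ (Merrien, 1966), and $3\cdot2^{d-1}$ for $1<\nu<2$ (Brudnyi and Shvartsman, 2001).

**THEOREM 3.2.** *Fix $d\ge1$ and a non-integer $\nu>0$.*

*(i) Over all matrices (5) with $\eta_j\equiv0$, the constant $\kappa_s$ is bounded if and only if $s\ge s^*(\nu,d)$. Hence this class has unit size $s^*(\nu,d)$.*

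*(ii) There are $s$ and $C$, depending only on $(\nu,d)$, such that $\kappa_s\le C$ for all matrices (5) with arbitrary $\eta_j\ge0$. For $\nu<1$, one can take $s=2$.*

With Theorem 2.1, this gives a polynomial-time design within a factor $C'(\nu,d)$ of the minimax risk whenever $r\ge2sp$. No smoothness of the covariates or regularity of the locations is required.

REMARK 3.2. For $\eta_j\equiv0$ and a cluster with location set $\mathcal T$, the proof shows that
$$\max_{\emptyset\ne S\subset\mathcal T}\frac{x_S^{\mathrm T}(\Sigma_0)_{SS}^{-1}x_S}{|S|}\asymp[x]_{\mathcal T}^2,\tag{7}$$
with constants depending only on $(\nu,d)$. The full-data information in a covariate is a squared Sobolev interpolation norm. By (7), the best information per response is of the order of a squared Hölder interpolation norm.

## 4. Efficiency calculations.

Take replicated clusters of size $m$, a single covariate $x$, unit variances and correlations $\rho^{|j-l|}$. For $S=\{j_1<\cdots<j_u\}$, with gaps $h_v=j_v-j_{v-1}$, the information is
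$$x_{j_1}^2+\sum_{v=2}^u\frac{(x_{j_v}-\rho^{h_v}x_{j_{v-1}})^2}{1-\rho^{2h_v}}.\tag{8}$$
For $x_j=\pm1$, a repeated sign adds less than one, and a sign change adds at most $(1+\rho)/(1-\rho)$. This identifies the best subsets in Table 1. We use $m=6$ and $\rho=0.95$, which approximate the unadjusted correlations reported for the Beijing data.

TABLE 1. *Information per response relative to the best subset, computed from (8)*

| Covariate | Whole cluster | One response | At most two responses |
|---|---|---|---|
| Constant, $(1,1,1,1,1,1)$ | 0.19 | 1.00 | 1.00 |
| Step, $(1,1,1,-1,-1,-1)$ | 0.33 | 0.05 | 1.00 |
| Alternating, $(1,-1,1,-1,1,-1)$ | 1.00 | 0.03 | 0.61 |

For the step covariate and general even $m$, the efficiencies of whole clusters and single responses tend to $2/m$ and $0$ as $\rho\to1$. Even mixtures of these two units can therefore be arbitrarily inefficient. For the alternating covariate, the efficiency of pairs tends to $m/(2m-2)$. Letting $m\to\infty$ shows that the limiting factor $2$ in Corollary 3.1 is sharp.

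The probabilities of Gao, Wang and Shao (2025) use every residual, so their scheme lies outside our budget model. In these examples with Gaussian errors, their optimal variance formula multiplies the whole-cluster variance by $2/\pi$. For the constant and step covariates, this does not offset a loss of order $m$.

## 5. Discussion.

For the models in Section 3, a nearly optimal subsample can be assembled from units whose size depends only on the covariance class. Since one long cluster is allowed, a monitoring series need not be cut into short blocks that are treated as independent.

Our risk statements concern linear models with a covariance known exactly or within the bounds of Remark 2.3. For a marginal generalized linear model with canonical link, replace $X$ by $A^{1/2}(\beta)X$, where $A(\beta)$ is the diagonal matrix of marginal variances, and replace $\Sigma$ by the correlation matrix. Theorem 2.1 then applies to the model-based quasi-score covariance at any pilot value. We do not prove a minimax theorem for that setting.

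The regime $r\le sp$ and integer Matérn smoothness are not covered. The constants in Theorem 3.2 are not explicit, and we have not studied the rule's numerical performance. We do not know whether the limiting factor $3$ in Corollary 3.1 can be reduced in polynomial time.

## SUPPLEMENTARY MATERIAL

**S.1. Proof of Proposition 2.1.** The best fixed set and its linear estimator give the upper bound under every error law.

For the lower bound, take Gaussian errors and the prior $\beta\sim N(0,\tau I_p)$. The Bayes risk of a fixed set $S$ is
$$R_\tau(S)=\min_W\big\{\|W\|_\Sigma^2+\tau\|X^{\mathrm T}W-L^{\mathrm T}\|_F^2\big\},\tag{9}$$
where $W$ is supported on $S$. This increases to $V(S)$ as $\tau\to\infty$. Indeed, $R_\tau(S)\le V(S)$. If $R_\tau(S)$ stays bounded, so do the minimizers, and any limit point satisfies $X^{\mathrm T}W=L^{\mathrm T}$.

In a sequential scheme, the probability of each selection given the past does not involve $\beta$. The posterior is therefore the one for the realized set regarded as fixed. Its covariance does not depend on the observed values, so the Bayes risk is at least $\min_SR_\tau(S)$ over the permitted sets. There are finitely many sets, and letting $\tau\to\infty$ proves the claim. ∎

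**S.2. Selecting the contrasts.** The next lemma uses volume sampling and its derandomization (Deshpande and Rademacher, 2010), together with a symmetric polynomial inequality of Guruswami and Sinop (2012). Related spectral calculations appear in Belhadji, Bardenet and Chainais (2020) and Dereziński, Khanna and Mahoney (2020). We need a version that preserves unbiasedness exactly.

**LEMMA S.1.** *Let $W=\sum_{j=1}^Ma_jf_j^{\mathrm T}$, where $a_j^{\mathrm T}\Sigma a_j=1$, $f_j\ne0$ and $X^{\mathrm T}W=L^{\mathrm T}$. Put $T=\sum_j\|f_j\|$. For every integer $k>p$, there are a set $A$ of at most $k$ indices and a matrix $W'$ with columns in $\operatorname{span}\{a_j:j\in A\}$ such that*
$$X^{\mathrm T}W'=L^{\mathrm T},\qquad\|W'\|_\Sigma^2\le\|W\|_\Sigma^2+\frac{T^2}{k-p}.$$
*The set $A$ can be found in polynomially many arithmetic operations.*

PROOF. If the $a_j$ span at most $k$ dimensions, choose a basis among them and take $W'=W$. Assume otherwise.

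Put $\mu_j=\|f_j\|/T$ and $\delta=1/(k-p)$. In the Gaussian model of Section S.1, let $\zeta_j=\sqrt{\mu_j}\,a_j^{\mathrm T}Y$. Its covariance is $G=G_0+\tau G_1$, where both terms are positive semidefinite, $\operatorname{tr}G_0=1$ and $\operatorname{rank}G_1\le p$. Also $\operatorname{rank}G>k$. Let $\lambda_1\ge\cdots\ge\lambda_M$ be the eigenvalues of $G$, with orthonormal eigenvectors $v_l$. Weyl's inequality gives $\sum_{l>p}\lambda_l\le1$.

Let $e_k$ denote the $k$th elementary symmetric polynomial, and let $\lambda_{-l}$ omit $\lambda_l$. Every set of $k$ indices contains at least $k-p$ indices larger than $p$. Hence
$$(k-p)\,e_k(\lambda_{-l})\le e_{k-1}(\lambda_{-l})\sum_{i>p}\lambda_i\le e_{k-1}(\lambda_{-l}).$$
Since $e_k(\lambda)=\lambda_le_{k-1}(\lambda_{-l})+e_k(\lambda_{-l})$, we obtain
$$\frac{e_{k-1}(\lambda_{-l})}{e_k(\lambda)}\ge\frac1{\lambda_l+\delta}.\tag{10}$$

Draw a set $A$ of size $k$ with probability $\det(G_{AA})/e_k(\lambda)$. Let $g$ be a coordinate of $\theta$, and put $h=\operatorname{Cov}(\zeta,g)$. The sum of the principal minors of order $k$ is invariant under orthogonal conjugation. Differentiating it at $G$ in the direction $hh^{\mathrm T}$ gives
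$$\sum_{|A|=k}h_A^{\mathrm T}\operatorname{adj}(G_{AA})h_A=\sum_l(h^{\mathrm T}v_l)^2e_{k-1}(\lambda_{-l}).$$
Singular submatrices contribute zero, because $h_A$ lies in the range of $G_{AA}$. By (10),
$$E_A\big(h_A^{\mathrm T}G_{AA}^{-1}h_A\big)\ge h^{\mathrm T}(G+\delta I)^{-1}h.$$
Equivalently, $E_A\operatorname{Var}(g\mid\zeta_A)\le\operatorname{Var}(g\mid\zeta+\sqrt\delta\,\xi)$, where $\xi$ is an independent standard normal vector.

One estimator of $\theta$ from the noisy vector is
$$\sum_jf_j\frac{\zeta_j+\sqrt\delta\,\xi_j}{\sqrt{\mu_j}}=W^{\mathrm T}Y+\sqrt\delta\sum_j\frac{f_j\xi_j}{\sqrt{\mu_j}}.$$
Its risk is $\|W\|_\Sigma^2+\delta T^2$. Summing over the coordinates of $\theta$ therefore gives, for every $\tau$,
$$E_A\operatorname{tr}\operatorname{Cov}(\theta\mid\zeta_A)\le\|W\|_\Sigma^2+\delta T^2.\tag{11}$$

We now fix the elements of $A$ one at a time. For a partial choice $A_0$, the sum of $\det G_{AA}$ over $k$-sets $A\supset A_0$ is the coefficient of $z^{M-k}$ in $\det(G+zD_0)$. Here $D_0$ is the diagonal indicator of the complement of $A_0$. Moreover, $\det(G_{AA})\operatorname{Var}(g\mid\zeta_A)$ is the determinant of the covariance of $(g,\zeta_A)$, so its sum has the same form. The expectation in (11) conditional on $A\supset A_0$ is thus a rational function of $\tau$, computable by polynomial interpolation.

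This function is a weighted average of those for the extensions $A_0\cup\{j\}$ of positive probability. Choose an extension whose function is smallest for all large $\tau$, which is decided by leading coefficients. After $k$ steps, we have one set $A$ whose Bayes risk obeys the bound in (11) for all large $\tau$. The limit argument following (9), restricted to the span of the selected $a_j$, gives $W'$. ∎

**S.3. Proofs of the remaining results in Section 2.**

PROOF OF THEOREM 2.1. The norm dual to $T_s$ is $\max_a\|\Phi^{\mathrm T}a\|$, where $a$ ranges over $s$-contrasts. If this norm is at most one, summing (2) over clusters gives $\operatorname{tr}(\Phi_S^{\mathrm T}\Sigma_{SS}^{-1}\Phi_S)\le\kappa|S|$. For $W$ supported on $S$, the Cauchy–Schwarz inequality gives
$$\operatorname{tr}(\Phi^{\mathrm T}W)\le\{\operatorname{tr}(\Phi_S^{\mathrm T}\Sigma_{SS}^{-1}\Phi_S)\}^{1/2}\|W\|_\Sigma.\tag{12}$$
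By duality, the weights $W^*$ attaining $V^*(r)$ satisfy
$$T_s(W^*)^2\le\kappa rV^*(r).\tag{13}$$
Substituting $W^*$ in (1) yields $F_s(t)\le(1+\kappa r/t)V^*(r)$. Taking $t=r$ and $t=k-p$ proves the first and last inequalities in (3).

Lemma S.1 gives $|\hat S|\le ks\le r$ and $V(\hat S)\le F_s(k-p)$, which proves the other two. If $r\ge2sp$, then $k-p\ge k/2\ge r/(3s)$. The final claims follow, since $F_s(r/c)\le cF_s(r)$ for $c\ge1$. ∎

PROOF OF THEOREM 2.2. (i) Write $W^*=\sum_ja_jf_j^{\mathrm T}$ with $\sum_j\|f_j\|=T_s(W^*)=:T$. Form an auxiliary dataset in which each $a_j$ has $u$ copies of its cluster, used by no other contrast. Put the weights $a_jf_j^{\mathrm T}/u$ on each copy. These weights are unbiased, have risk at most $T^2/u$, and have total coefficient norm $T$.

Lemma S.1 selects at most $k$ contrasts, necessarily in distinct clusters, with risk at most $T^2/u+T^2/(k-p)$. The original dataset has enough copies to realize this selection. Let $u\to\infty$ and apply (13).

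(ii) Let $S$ and a square $\Phi$ attain $\kappa=\kappa_s(\Sigma_0)$. Take
$$X_0=\Phi,\qquad L=\Phi_S^{\mathrm T}(\Sigma_0)_{SS}^{-1}\Phi_S/|S|,$$
so that $\operatorname{tr}L=\kappa$. Put the weights $(\Sigma_0)_{SS}^{-1}\Phi_S/r$ on $S$ in each of $r/|S|$ clusters. They are unbiased and have risk $\kappa/r$, so $V^*(r)\le\kappa/r$.

If $|J|\le s$, then $(\Sigma_0)_{JJ}^{-1}$ is a sum of $|J|$ matrices $aa^{\mathrm T}$ with $a$ an $s$-contrast. Hence $\operatorname{tr}\{\Phi_J^{\mathrm T}(\Sigma_0)_{JJ}^{-1}\Phi_J\}\le|J|$. For any unbiased $W$ permitted in $V_s^*(r)$, inequality (12) now gives $\kappa=\operatorname{tr}(X^{\mathrm T}W)\le\sqrt r\,\|W\|_\Sigma$. Thus $V_s^*(r)\ge\kappa^2/r$. ∎

PROOF OF PROPOSITION 2.2. We adapt the reduction of Natarajan (1995) from exact cover by triples. Given triples $B_j\subset\{1,\ldots,3u\}$, take $r=u+1$ and
$$Y_0=\beta+\sum_{l=1}^{3u}\omega_l+\sqrt\delta\,\xi_0,\qquad Y_j=\sum_{l\in B_j}\omega_l+\sqrt\delta\,\xi_j,$$
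where all $\omega_l$ and $\xi_j$ are independent standard normal. An exact cover gives $V^*(r)\le r\delta$.

If there is no exact cover, any $u$ triples miss some $l$. An unbiased linear estimator gives $Y_0$ weight one, so it retains such an $\omega_l$, and $V^*(r)\ge1$. Choosing $\delta$ small makes the gap exceed any given factor. ∎

**S.4. Proof of Theorem 3.1.** Say that $\Sigma_0$ has *width at most $s$* if, for every $S$, we can write $(\Sigma_0)_{SS}^{-1}=\sum_jc_jc_j^{\mathrm T}$, where each $c_j$ has at most $s$ nonzero entries. This is a hereditary version of factor width (Boman et al., 2005). For such a matrix and any $\Phi$ permitted in (2),
$$\operatorname{tr}\{\Phi_S^{\mathrm T}(\Sigma_0)_{SS}^{-1}\Phi_S\}=\sum_j\|\Phi_S^{\mathrm T}c_j\|^2\le\sum_jc_j^{\mathrm T}(\Sigma_0)_{SS}\,c_j=|S|.$$
Thus $\kappa_s=1$. For electrical networks, the last equality is Foster's (1949) theorem, which also underlies the sparsification method of Spielman and Srivastava (2011).

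(i) Deleting coordinate $t$ changes a precision matrix $\Omega$ to the matrix with entries $\Omega_{jl}-\Omega_{jt}\Omega_{tl}/\Omega_{tt}$. Hence $\mathcal M$ is closed under taking principal submatrices.

A positive definite $\Omega$ with nonpositive off-diagonal entries has an entrywise nonnegative inverse. So $v=\Omega^{-1}\mathbf 1$ is positive, and
$$x^{\mathrm T}\Omega x=\sum_{j<l}|\Omega_{jl}|v_jv_l\Big(\frac{x_j}{v_j}-\frac{x_l}{v_l}\Big)^2+\sum_j\frac{(\Omega v)_j}{v_j}x_j^2.\tag{14}$$
This shows that the width is at most two. For a $2\times2$ correlation matrix with correlation $\rho\ge0$, the choice $\Phi=(1,-1)^{\mathrm T}$ gives $\kappa_1\ge1/(1-\rho)$. The unit size is therefore exactly two.

For (4), we show that every principal submatrix has an inverse with nonpositive off-diagonal entries and nonnegative row sums. Then (14) also applies with $v=\mathbf 1$, as claimed in Remark 3.1.

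For the serial correlation matrix, the inverse is tridiagonal with nonpositive off-diagonal entries. Its row sums are $(1+\rho_-)^{-1}+(1+\rho_+)^{-1}-1\ge0$. Here $\rho_\pm$ are the correlations with the two neighbors, taken as zero for a missing neighbor.

By the Sherman–Morrison formula, increasing the $t$th variance replaces $\Omega$ by a convex combination of $\Omega$ and the zero-padded precision matrix with $t$ deleted. This preserves both properties. Adding $\tau_0^2\mathbf 1\mathbf 1^{\mathrm T}$ subtracts a nonnegative multiple of $(\Omega\mathbf 1)(\Omega\mathbf 1)^{\mathrm T}$ from $\Omega$, and multiplies the row sums by a positive constant. This also preserves both properties.

(ii) Suppose that $D$ has width at most $s$. Restriction to a subset preserves the form of $\Sigma_0$, so it suffices to treat the whole matrix. Write $D^{-1}=BB^{\mathrm T}$, where each column of $B$ has at most $s$ nonzero entries. Set
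$$Q=\begin{pmatrix}B^{\mathrm T}H\\I_b\end{pmatrix},\qquad y=\begin{pmatrix}B^{\mathrm T}x\\0\end{pmatrix}.$$
The Woodbury and Cauchy–Binet formulas give
$$x^{\mathrm T}\Sigma_0^{-1}x=\min_z\|y-Qz\|^2=\frac{\sum_{|J|=b+1}\det(Q_J,y_J)^2}{\det(Q^{\mathrm T}Q)}.$$
Each determinant in the numerator is a linear form in at most $(b+1)s$ coordinates of $x$. So $\Sigma_0$ has width at most $(b+1)s$. Apply this with $s=1$ and $s=2$.

Finally, let $m=b+1$, $\Sigma_0=I_m+\lambda(I_m-\mathbf 1\mathbf 1^{\mathrm T}/m)$ and $x=\mathbf 1$. The whole cluster has information $m$. On every proper subset, the information tends to zero as $\lambda\to\infty$. Hence $\kappa_b$ is unbounded. ∎

**S.5. Proof of Theorem 3.2.** In this section, $C$ denotes constants depending only on $(\nu,d)$. We index responses by their locations in $\mathcal T$. For vector-valued $f$, define $\|f\|_\nu$ using Euclidean norms, so that
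$$\|f\|_\nu=\sup_{\|u\|=1}\|u^{\mathrm T}f\|_\nu.\tag{15}$$
Squared Sobolev norms of vector-valued functions are summed over coordinates.

The reproducing kernel Hilbert space $\mathcal H$ of $K_\nu$ is the Sobolev space $H^\sigma(\mathbb R^d)$ with $\sigma=\nu+d/2$, up to a constant factor in the norm. Minimum-norm interpolation gives
$$x_S^{\mathrm T}(\Sigma_0)_{SS}^{-1}x_S=\min\Big\{\|g\|_{\mathcal H}^2+\sum_{t\in S}z_t^2:\ g(t)+\eta_tz_t=x_t,\ t\in S\Big\}.\tag{16}$$
Since $\nu$ is not an integer, the Sobolev embedding gives $\|g\|_\nu\le C\|g\|_{\mathcal H}$.

We use two published results for $\nu>1$. Given tolerances $\eta_t\ge0$, let $[x]_{S,\eta}$ be the infimum of those $M$ for which some $f$ has $\|f\|_\nu\le M$ and $|f(t)-x_t|\le M\eta_t$ on $S$.

(F1) *Finiteness* (Fefferman, 2005). There is $s'$, depending only on $(\ell,d)$, such that $[x]_{\mathcal T,\eta}\le C\max_{J\subset\mathcal T,\,|J|\le s'}[x]_{J,\eta}$.

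(F2) *Linear extension* (Fefferman, 2009). For each $(\mathcal T,\eta)$, there is a linear map $\mathcal E$ with $\|\mathcal Ex\|_\nu\le C[x]_{\mathcal T,\eta}$ and $|\mathcal Ex(t)-x_t|\le C[x]_{\mathcal T,\eta}\,\eta_t$ on $\mathcal T$.

When $\eta\equiv0$, (F1) holds with $s^*(\nu,d)$ by definition. The link to sampling is the following lemma, which says that interpolating a Hölder function costs bounded Sobolev energy per point.

**LEMMA S.2.** *If $f:\mathbb R^d\to\mathbb R^q$ has $\|f\|_\nu\le1$ and $S$ is finite, there is $g$ with $g=f$ on $S$ and $\|g\|_{H^\sigma}^2\le C|S|$. The constant does not depend on $q$ or on the spacing of $S$.*

PROOF. We patch Taylor polynomials in the manner of Whitney (1934). The patches are counted as in a well-separated pair decomposition (Callahan and Kosaraju, 1995).

*Construction.* Put $\delta_j=2^{-j}$. Choose nested sets $S_0\subset S_1\subset\cdots\subset S$, with $S_j$ maximal among subsets whose pairwise distances are at least $\delta_j$. Fix a smooth $\chi$ with values in $[0,1]$, equal to one on the unit ball and zero outside the ball of radius two. Order $S_j$, and for $t\in S_j$ define
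$$\psi_{j,t}(y)=\chi\Big(\frac{y-t}{\delta_j}\Big)\prod_{u\in S_j,\,u<t}\Big\{1-\chi\Big(\frac{y-u}{\delta_j}\Big)\Big\}.$$
By maximality, these functions sum to one on $S$. By separation, their supports have bounded overlap, and their derivatives of each fixed order $a$ are $O(\delta_j^{-a})$.

Let $P_t$ be the Taylor polynomial of $f$ of degree $\ell$ at $t$. Define
$$h_0=\sum_{t\in S_0}\psi_{0,t}P_t,\qquad h_j=\sum_{t\in S_j}\sum_{u\in S_{j-1}}\psi_{j,t}\psi_{j-1,u}(P_t-P_u)\quad(j\ge1).$$
On $S$, the sum $g=\sum_{j\le J}h_j$ telescopes to $\sum_{t\in S_J}\psi_{J,t}P_t$. Choose $J$ so that $2\delta_J$ is below every pairwise distance in $S$. Then $g=f$ on $S$.

*Counting.* Put $n_0=|S_0|$, and let $n_j$ count the nonzero terms of $h_j$ for $j\ge1$. Such a term has $t\ne u$ and $\|t-u\|\le6\delta_j$. Let $i\le j$ be the first level containing both points. Then
$$\delta_i\le\|t-u\|\le6\delta_j\le6\delta_i,$$
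so $j\le i+2$. One of the two points first appears at level $i$. The other is among the boundedly many points of $S_i$ within $6\delta_i$ of it. Charging the term to the former point gives $\sum_jn_j\le C|S|$.

*Energy.* On the support of a nonzero term, Taylor's theorem gives $\|\partial^\gamma(P_t-P_u)\|\le C\delta_j^{\nu-|\gamma|}$ for $|\gamma|\le\ell$. Higher derivatives vanish. Each support has volume at most $C\delta_j^d$, and the overlap within a level is bounded. Hence
$$\|h_j\|_{H^a}^2\le Cn_j\delta_j^{2(\sigma-a)}$$
for integers $0\le a\le\lceil\sigma\rceil+1$. The same bound holds for $h_0$. Hölder's inequality in the Fourier domain extends it to real $a$ in this range. Since $\sigma>1/2$, for $i\le j$ we obtain
$$|\langle h_i,h_j\rangle_{H^\sigma}|\le\|h_i\|_{H^{\sigma+1/2}}\|h_j\|_{H^{\sigma-1/2}}\le C\sqrt{n_in_j}\,2^{-(j-i)/2}.$$
Summing and using $2\sqrt{n_in_j}\le n_i+n_j$ gives $\|g\|_{H^\sigma}^2\le C\sum_jn_j\le C|S|$. ∎

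PROOF OF THE UPPER BOUNDS. Take $s=2$ if $\nu<1$. If $\nu>1$, take $s=s^*$ in part (i) and $s=s'$ in part (ii). Let $\Phi$ be permitted in (2), with rows $\Phi_t$. We claim that there is $f$ with
$$\|f\|_\nu\le C,\qquad\|f(t)-\Phi_t\|\le C\eta_t\quad(t\in\mathcal T).\tag{17}$$
Given (17), apply Lemma S.2 to $f$ and any $S\subset\mathcal T$. Using (16) in each column gives $\operatorname{tr}\{\Phi_S^{\mathrm T}(\Sigma_0)_{SS}^{-1}\Phi_S\}\le C|S|$, that is, $\kappa_s\le C$.

Suppose first that $\nu>1$. For a unit vector $u$, the values $x=\Phi u$ satisfy $x_J^{\mathrm T}(\Sigma_0)_{JJ}^{-1}x_J\le1$ whenever $|J|\le s$. By (16) and the Sobolev embedding, $[x]_{J,\eta}\le C$. Then (F1) gives $[x]_{\mathcal T,\eta}\le C$. Define $f$ by applying $\mathcal E$ to each column of $\Phi$. Linearity gives $u^{\mathrm T}f=\mathcal E(\Phi u)$, so (F2) and (15) prove (17).

Now suppose that $\nu<1$. Since $1-K_\nu(t)\le C\|t\|^{2\nu}$, the constraints on $\Phi$ imply
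$$\|\Phi_t\|\le1+\eta_t,\qquad\|\Phi_t-\Phi_u\|\le C\|t-u\|^\nu+\eta_t+\eta_u.$$
Process the points with $\eta_t\le1$ in increasing order of $\eta_t$. Keep $t$ unless a previously kept $u$ has $\|t-u\|^\nu\le\eta_t$. On the kept set, $\Phi$ is bounded by $2$ and is $\nu$-Hölder with constant $C$.

A Hölder map from a subset of one Euclidean space into another extends to the whole space with the same constant (Minty, 1970). Extend $\Phi$ in this way and project onto the ball of radius $2$ to obtain $f$. If no point was kept, take $f=0$. A rejected point satisfies (17) by comparison with the kept point that caused its rejection. A point with $\eta_t>1$ satisfies it because $\|f(t)-\Phi_t\|\le3+\eta_t$. ∎

PROOF OF THE LOWER BOUND AND OF (7). Let $\eta\equiv0$. The Sobolev embedding, Lemma S.2 and (16) give, for every $S$,
$$C^{-1}[x]_S^2\le x_S^{\mathrm T}(\Sigma_0)_{SS}^{-1}x_S\le C|S|\,[x]_S^2.\tag{18}$$
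The right inequality gives the upper bound in (7). By (6), some set of at most $s^*$ points has $[x]_S\ge[x]_{\mathcal T}/C$. The left inequality then gives the lower bound in (7).

If $s<s^*$, then for every $M$ there are a finite $\mathcal T$ and values $x$ with $[x]_{\mathcal T}\ge M$ and $[x]_J\le1$ for all $|J|\le s$. By (18), $(x^{\mathrm T}a)^2\le Cs$ for every $s$-contrast $a$. Thus $x/\sqrt{Cs}$ is permitted in (2), and (7) gives $\kappa_s\ge M^2/(Cs)$. Since $M$ is arbitrary, $\kappa_s$ is unbounded. ∎
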